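# The Price of Stable Recommendation Lists in Caching with Age of Information under Stationary Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**—A cache that answers a miss by recommending related contents can steer each request to whichever substitute is currently fresh. To do so, its recommendation lists must change as fast as the cache itself. We ask how much of the cost saving is lost when every list must be kept for at least $\tau$ time slots. We use the model of Ahani and Yuan, and assume stationary demand, acceptance probabilities that do not increase with age of information (AoI), and cached copies that never cost more to deliver than the server's. Let $M$ be the smaller of $\tau$ and the maximum lifetime of a copy, and suppose that an optimal schedule earns at least $\rho>1$ times its download cost. First, for fixed $\rho$, we prove that the worst-case loss factor is $\Theta(M^{1/(\lceil\rho\rceil-1)})$, so the exponent is a step function of $\rho$. Second, if $\rho\to\infty$ with $\rho\le\Lambda=\ln M/\ln\ln M$, the factor is $M^{(1+o(1))/\rho}$. Third, if $M\to\infty$ and $\rho\ge c\Lambda$ for a fixed $c>1$, the worst-case fraction retained is $(1+o(1))(1/\Lambda-1/\rho)$. The guarantees hold for arbitrary content sizes and list lengths, and are attained with a fixed placement.

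**Index Terms**—Age of information, caching, content recommendation, periodic scheduling, randomized rounding

## 1 Introduction

An edge cache can serve a request for an absent content by offering a related one [2]. Whether the user accepts may depend on the age of information (AoI) of the offered copy. Ahani and Yuan [1] combined these aspects in the cache optimization problem with recommendation and AoI (COPRA). There, the cached contents, the downloads, and the recommendations are all chosen anew in every time slot.

This presumes that the recommender follows every refresh of the cache. However, the two are often run by different parties [4], and lists may be recomputed only occasionally. We therefore ask: *if demand does not change over time, how much is lost by keeping the recommendation lists stable?*

Without ageing, nothing is lost in the long run, because the best cache state and its lists can be kept forever. With ageing, almost everything can be lost. Consider $M$ stories, one download per slot, and lists of length one. One request per slot accepts any story of AoI zero. Another request per slot is spread evenly over $M$ interests, each of which accepts one particular story at any AoI below $M$. Refreshing the stories in turn gives two hits per download.

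If the lists are fixed, the first kind of request is tied to a single story, and a download yields at most about one hit. A download costs as much as a hit saves, so the net saving per slot drops from $1$ to at most $1/M$.

The loss turns out to depend on the *return* $\rho$, the ratio between the gross saving and the download cost of an optimal schedule. For unit sizes and no AoI surcharge, this is the number of hits per download. Let $M$ be the smaller of the time for which a list must be kept and the maximum lifetime of a copy. We assume that demand is stationary, that acceptance does not increase with AoI, and that a cached copy never costs more than the server. Our contributions are as follows.

- We construct instances, with unit sizes and nested content categories, on which every schedule with stable lists performs poorly.
- We give a band sampling algorithm (BSA) that turns any schedule into one with stable lists and a fixed placement. It respects both capacities and allows arbitrary sizes.
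- We show that the two bounds match. The worst-case loss is of order $M$ for fixed $\rho\in(1,2]$, of order $\sqrt M$ for $\rho\in(2,3]$, of order $M^{1/3}$ for $\rho\in(3,4]$, and so on. When $\rho$ grows faster than $\ln M/\ln\ln M$, the loss is $(1+o(1))\ln M/\ln\ln M$.
- We show that, for fixed $\rho>1$, fixing only the placement costs a constant factor. The unbounded loss is thus due to the lists.

## 2 Related Work

We review work on freshness, then work on recommendation, and finally the tools that we borrow.

Yates *et al.* [5] optimize the refresh rates of a given set of cached contents. In [6], placement and refreshing are scheduled together under cache and backhaul capacities, including cyclic schedules. In both, a request concerns one content, so there is no list to choose. The works [7], [8] schedule correlated sources, where one update carries information about several sources. They do not restrict a receiver to a short, slowly changing list.

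Serving requests by related contents was introduced in [2]. Approximation algorithms for choosing the cache and the lists together are given in [3], [4], for models without ageing. Multistage knapsack problems [9] account for changes between consecutive solutions, but their items do not age.

Our algorithm uses several known ideas: grouping by geometric scale [10], randomized rounding with alterations [11], and conflict-free scheduling of periods that divide one another [12]. Lemma 1 is a square-root deviation bound of a kind known in stochastic bin packing [13], and we prove the version that we need. We also use the Karmarkar–Karp bound [14] and the Mecke formula [15].

The closest work is [1], whose model we adopt. It proves NP-hardness, develops a Lagrangian decomposition algorithm, and measures by simulation the benefit of recommendation over no recommendation. We are not aware of an earlier bound on the benefit of letting the recommendations follow the AoI.

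## 3 System Scenario and Problem Formulation

### 3.1 System Scenario

There is a finite set of contents. Content $i$ has size $s_i>0$ and AoI limit $A_i$. In every slot, the cached contents have total size at most $S$, and the downloaded ones have total size at most $L$. A copy has AoI zero in the slot of its download. Its AoI then grows by one per slot and may not exceed $A_i$.

In every slot, each content $i$ has a *list* of at most $N$ other contents. If $i$ is cached, its requests are served directly. Otherwise, the cached members of its list are offered. Content $j$ with AoI $a$ is accepted with probability $p_{ija}$, independently of the other offers. If nothing is accepted, the server is used.

Per unit of size, the server costs $c_s$, an accepted recommendation costs $c_b<c_s$, and a direct hit at AoI $a$ costs $c_bf_{ia}$. A download to the cache costs $c_s-c_b$ per unit. Throughout, we assume the following.

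- **(A1)** The expected number $h_i$ of requests per slot and the factors $f_{ia}$ do not depend on time.
- **(A2)** $p_{ija}$ is nonincreasing in $a$.
- **(A3)** $c_bf_{ia}\le c_s$ for all $a\le A_i$.

### 3.2 Cost Model

We scale costs so that $c_s-c_b=1$, and measure savings relative to serving everything from the server. A download of $j$ then costs $s_j$. In a slot where $i$ is cached with AoI $a$, its requests save
$$d_{ia}=s_ih_i(c_s-c_bf_{ia})\ge0 .$$
In any other slot they save $s_ih_i\bigl(1-\prod(1-p_{ija})\bigr)$, where the product runs over the offered copies.

Schedules are periodic, with arbitrary period. Denote by $G$ the average saving per slot on requests and by $C$ the average download cost per slot. The *net saving* is $G-C$, and $\mathrm{OPT}$ is its maximum. The maximum is attained by a cycle of largest mean in the finite graph of system states.

A finite schedule can be repeated, and a periodic one can be started from an empty cache with a bounded transient. Hence $\mathrm{OPT}$ is the optimal saving per slot of COPRA as the horizon grows.

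### 3.3 Problem Formulation

A schedule is *$\tau$-stable* if every list, once set, is kept for at least $\tau$ slots. We allow $\tau=\infty$. Downloads and removals may still occur in every slot. Let $\mathrm{OPT}_\tau$ be the supremum of the net saving over such schedules. A schedule has a *fixed placement* if the contents that ever enter the cache have total size at most $S$.

An instance has *return at least $\rho$* if $\mathrm{OPT}>0$ and some optimal schedule satisfies $G\ge\rho C$. The *price of stable lists* is
$$\Pi=\Pi(N,A,\tau,\rho)=\sup\frac{\mathrm{OPT}}{\mathrm{OPT}_\tau},$$
taken over all instances with list length $N$, AoI limits at most $A$, and return at least $\rho$. We write
$$M=\min\{\tau,A+1\},\qquad x^+=\max\{x,0\}.$$

## 4 Lower Bound Analysis

We extend the introductory example to a hierarchy of categories. A broad category has many acceptable contents but needs a very fresh one. A narrow category has few, but tolerates a high AoI.

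**Theorem 1.** *Let $\rho>1$ and $\xi>0$. Let $N,k,r\ge1$ and $R\ge2$ be integers with $R^k\le M$. There is an instance with unit sizes, list length $N$, AoI limits at most $A$, and return at least $\rho$, such that $\mathrm{OPT}=(\rho-1)N$ and*
$$\mathrm{OPT}_\tau\le N\left[\Bigl(\frac{r\rho}{k+1}-1\Bigr)^{+}+\frac{12\rho}{R^r}+\xi\right].\tag{1}$$

*Proof.* Let $F=R^k$, $L=N$, and $S=NF$. For a small $p>0$, put
$$\psi(z)=1-(1-p)^z,\qquad H=\frac{\rho N}{(k+1)\psi(N)},\qquad \alpha=Hp .$$
Note that $\alpha\to\rho/(k+1)$ as $p\to0$.

For each label $x\in\{0,\dots,F-1\}$ there are $N$ *source* contents. They have no requests and AoI limit $F-1$.

For each level $u=0,\dots,k$ and each residue $y$ modulo $R^u$ there is a *topic* $(u,y)$ with request rate $H/R^u$. This rate is split among topic contents, each with rate at most one and AoI limit zero. A request of topic $(u,y)$ accepts a source with probability $p$ if the source's label is congruent to $y$ modulo $R^u$ and its AoI is below $R^u$. All other acceptance probabilities are zero, and all $f_{ia}$ equal one.

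A download of a topic content costs one and saves at most one, so we may assume that only sources are cached. We may then assume that all contents of a topic use the same sequence of lists, namely the best one among theirs.

*The optimum.* In slot $t$, download the $N$ sources with label $t\bmod F$, and keep all sources cached. Every topic always has exactly $N$ acceptable sources. Listing them gives $G=(k+1)H\psi(N)=\rho N$ and $C=N$.

Now consider any schedule with $\lambda\le N$ downloads per slot. A downloaded copy is acceptable to one of the $R^u$ topics of level $u$, for at most $R^u$ slots. Averaged over slots and topics, the number of acceptable sources is therefore at most $\lambda$. By concavity of $\psi$,
$$G-C\le\rho N\psi(\lambda)/\psi(N)-\lambda .$$
As $p\to0$, the derivative of the right-hand side tends to $\rho-1>0$, uniformly on $[0,N]$. For small $p$ the schedule above is thus optimal.

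*Stable schedules.* We bound the acceptance probability of a request by $p$ times the number of acceptable listed sources. Each term is credited to the download that brought the corresponding copy.

Divide time into windows of $F$ slots and fix one window. Let $n_j$ be the number of downloads of source $j$ in it, so that $\sum_jn_j\le NF$. These copies are cached only within $2F-1$ consecutive slots. Since $\tau\ge F$, each list takes at most three values during those slots. The set $J_u$ of sources listed there by topics of level $u$ hence satisfies $|J_u|\le3NR^u$.

The downloads of $j$ receive no credit from level $u$ unless $j\in J_u$. In that case they receive at most
$$\frac{Hp}{R^u}\min\{n_jR^u,\,2F\}=\alpha\min\{n_j,\,2FR^{-u}\}.$$
For a listed source $j$, let $u(j)$ be the lowest level with $j\in J_u$. The $r$ levels starting at $u(j)$ contribute at most $\alpha rn_j$. All higher levels together contribute at most $4\alpha FR^{-u(j)-r}$. The credit of the window minus its download cost is therefore at most
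$$(\alpha r-1)^+\sum_jn_j+\sum_{u=0}^k3NR^u\cdot4\alpha FR^{-u-r}\le NF\bigl[(\alpha r-1)^++12\alpha(k+1)R^{-r}\bigr].$$
Dividing by $F$ and taking $p$ small enough gives (1). ∎

For $r=1$ and $\rho\le k+1$, extra capacity does not help the stable schedule. The argument does not use $S$. Without a backhaul limit we still have $\sum_jn_j\le NF^2$, and $(\alpha-1)^+\to0$ as $p\to0$. So (1) remains valid for small $p$.

## 5 Algorithm Design

In a given schedule, one download may serve different requests at very different AoIs. BSA splits the AoI values into $k$ geometric bands and serves each band by its own small random sample of downloads. This multiplies the relative download cost by at most $k$. In exchange, so few sampled contents compete for a list that the list need not follow the refreshes.

The parameters are integers $k\ge1$ and $R\ge2$ and a real $\varepsilon>0$, such that
$$F:=R^k\ge M,\qquad \eta:=\varepsilon R\le1,\qquad \delta:=1-(k+1)\varepsilon>0.\tag{2}$$
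*Frame* $\phi$ consists of the slots $\phi F,\dots,\phi F+F-1$.

### 5.1 Statistics of the Input Schedule

Let $\nu_{j\ell}$ be the average number of downloads of $j$ per slot whose copy stays exactly $\ell$ slots before it is refreshed or removed. Then $x_{ja}=\sum_{\ell>a}\nu_{j\ell}$ is the fraction of slots in which $j$ is cached with AoI $a$. We have
$$\sum_\ell\ell\nu_{j\ell}\le1,\qquad\sum_{j,\ell}s_j\ell\nu_{j\ell}\le S,\qquad\sum_{j,\ell}s_j\nu_{j\ell}=C.\tag{3}$$
The vector $\bar\nu$ with entries $\bar\nu_j=\sum_\ell\nu_{j\ell}$ is an average of indicator vectors of sets of total size at most $L$.

Let $g_i$ be the time-average probability that a request for $i$ is served by a recommendation. Let $z_{ija}\le x_{ja}$ be the fraction of slots in which $j$ is offered for $i$ with AoI $a$. Then $\sum_{j,a}z_{ija}\le N$ and $g_i\le\sum_{j,a}z_{ija}p_{ija}$. Scaling down the ratios $z_{ija}/x_{ja}$ gives numbers $\theta_{ija}\in[0,1]$ with $\theta_{iia}=0$ and
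$$\sum_{j,a}\theta_{ija}x_{ja}\le N,\qquad\sum_{j,a}\theta_{ija}x_{ja}p_{ija}=g_i\le1.\tag{4}$$
Finally,
$$G=\sum_{j,a}d_{ja}x_{ja}+\sum_is_ih_ig_i.\tag{5}$$

### 5.2 Sampling and Placement

For $b=1,\dots,k-1$, band $b$ consists of the AoIs $a$ with $R^{b-1}\le a+1<R^b$. Band $k$ consists of those with $a+1\ge R^{k-1}$.

A *type* is a triple $(j,\ell,b)$ with $\nu_{j\ell}>0$ and $\ell\ge R^{b-1}$. Its *credited AoIs* are the members of band $b$ below $\ell$. They form an interval starting at $R^{b-1}-1$. For fixed $(j,\ell)$, these intervals partition $\{0,\dots,\ell-1\}$.

A type is *long* if $b=k$ and $\ell>F$, and *short* otherwise.

- A short type has period $P=R^b$ and holding time $\min\{\ell,R^b\}$.
- A long type has period $P=F(\lceil\ell/F\rceil+1)\le3\ell$ and holding time $\ell$.

In both cases, the credited AoIs are below the holding time.

Independently for each type, BSA creates a Poisson number of *jobs* with mean $\varepsilon P\nu_{j\ell}$. A job has the content and size of its type. Each long job draws a uniform residue modulo $P/F$ and is *due* in the frames with that residue.

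For fixed $(j,\ell)$, the periods of all types sum to at most $2R\ell+3\ell\le4R\ell$. By (3),
$$\mathbb E[\text{number of jobs with content }j]\le4\eta,\qquad\mathbb E[\text{total size of all jobs}]\le4\eta S.\tag{6}$$

A job is *rejected* if another job has the same content, or if the other jobs have total size above $S/2$. Rejected jobs are never downloaded.

The remaining jobs have distinct contents and fit in the cache together. Indeed, if one of them has size at most $S/2$, then all jobs together have size at most $S$. Otherwise at most one job remains, and its content was cached by the input schedule. Hence the placement is fixed.

### 5.3 Scheduling the Downloads

Let $\beta_b$ be the least number of bins of capacity $L$ that hold all short jobs of band $b$. Define $\beta'_\phi$ in the same way for the long jobs due in frame $\phi$. Put
$$\Gamma_\phi=\sum_{b=1}^k\frac{\beta_b}{R^b}+\frac{\beta'_\phi}{F}.$$

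If $\sum_b\beta_b/R^b>1$, nothing is downloaded. Otherwise, each bin of band $b$ receives its own residue class of slots modulo $R^b$, and its jobs are downloaded in those slots. Disjoint classes can be chosen greedily in increasing order of $b$, because the unused slots always form a union of classes modulo the current period.

If $\Gamma_\phi\le1$, the long jobs due in frame $\phi$ are downloaded in $\beta'_\phi$ unused slots of that frame. Otherwise they skip this turn. All ties are broken by a fixed rule.

Each copy is removed after its holding time, which is at most $\ell\le A_j+1$. Consecutive downloads of a job are at least one holding time apart, so every copy passes through all AoIs below its holding time.

To obtain a sharp constant for large $\rho$, we need the bins to be used almost as efficiently as the slots of the input schedule.

**Lemma 1.** *Take $Z_j$ items of size $s_j$, where the $Z_j$ are independent Poisson variables with means at most $n\bar\nu_j$. The least number $\beta$ of bins of capacity $L$ that hold them satisfies $\mathbb E(\beta-n)^+\le K_0(1+\sqrt n)$, for an absolute constant $K_0$.*

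*Proof.* We may assume that $L=1$, that the means equal $n\bar\nu_j$, and that all $\bar\nu_j>0$. A configuration is a multiset of contents of total size at most one. Let $\beta_f$ be the least total weight of a fractional cover of the items by configurations. By LP duality, $\beta_f=\sum_jy_jZ_j$ for some $y\ge0$ that sums to at most one on every configuration.

Replacing $y_j$ by $\max\{y_{j'}:s_{j'}\le s_j\}$ preserves feasibility and optimality, so we take $y$ nondecreasing in size. Feasibility gives $y_j\le1/\lfloor1/s_j\rfloor\le2s_j$ and $\sum_jy_j\bar\nu_j\le1$. Hence
$$\beta_f-n\le\sum_jy_j(Z_j-n\bar\nu_j).$$

For $u\ge0$, order the contents with sizes in $(2^{-u-1},2^{-u}]$ by nonincreasing size. Let $\Delta_u$ be the largest absolute prefix sum of the variables $Z_j-n\bar\nu_j$ in this order. By summation by parts, this class contributes at most $2^{1-u}\Delta_u$ to the right-hand side.

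The entries $\bar\nu_j$ of the class sum to at most $2^{u+1}$. Doob's $L^2$ inequality thus gives $\mathbb E\Delta_u\le2\sqrt{n2^{u+1}}$. Summing over $u$ yields $\mathbb E(\beta_f-n)^+\le20\sqrt n$.

Karmarkar and Karp [14] proved that $\beta\le\beta_f+O(\log^2(2+\beta_f))$ for every bin packing instance. The error term is $O(1+\sqrt{\beta_f})$, and $\mathbb E\sqrt{\beta_f}\le\sqrt{n+20\sqrt n}\le\sqrt n+10$. The lemma follows. ∎

**Lemma 2.** *Add one given job to the random sample, and fix a frame $\phi$. The job is rejected with probability at most $12\eta$. Moreover, $\Gamma_\phi>1$ with probability at most $K/(\delta R)$, where $K=11K_0+1$.*

*Proof.* By (6) and Markov's inequality, the two causes of rejection have probabilities at most $4\eta$ and $8\eta$.

Before the addition, Lemma 1 applies to $\beta_b$ with $n=\varepsilon R^b$ and to $\beta'_\phi$ with $n=\varepsilon R^k$. Since $\varepsilon\le1/R$,
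$$\mathbb E\bigl(\Gamma_\phi-(k+1)\varepsilon\bigr)^+\le2K_0\sum_{b\ge1}\bigl(R^{-b}+R^{-(b+1)/2}\bigr)\le\frac{11K_0}{R}.$$
The added job raises $\Gamma_\phi$ by at most $1/R$. If $\Gamma_\phi>1$, then $\Gamma_\phi-(k+1)\varepsilon>\delta$, so Markov's inequality completes the proof. ∎

### 5.4 Constructing the Lists

Fix a requested content $i$. Consider a job of type $(j,\ell,b)$ and put $m=R^{b-1}$. For $q=0,1,\dots$, define two sets of AoIs:

- $Q_q$ consists of the credited AoIs $a$ with $qF\le a-m+1<(q+1)F$;
- $U_q$ consists of the AoIs $a$ below the holding time with $qF\le a<(q+1)F$.

The sets $Q_q$ partition the credited AoIs, and the sets $U_q$ are pairwise disjoint. Let
$$n_q=\sum_{a\in Q_q}\theta_{ija},\qquad v_q=\sum_{a\in Q_q}\theta_{ija}p_{ija}.$$
We call $q$ a *piece* of the job if $n_q>0$. A short job can only have the piece $q=0$. For each piece, set
$$\pi_q=\min\{1,n_q/m\},\qquad\kappa_q=\frac{v_q}{m\pi_q}.$$
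Summing over all types and their pieces, (4) becomes
$$\sum\nu_{j\ell}n_q\le N,\qquad\sum\nu_{j\ell}v_q=g_i\le1.\tag{7}$$

The next lemma shows that a piece keeps its value when acceptance probabilities are capped at $\kappa_q$. The cap will limit the overlap between listed contents, however their refreshes are aligned.

**Lemma 3.** *Every piece satisfies $\pi_q\sum_{a\in U_q}\min\{p_{ija},\kappa_q\}\ge v_q$.*

*Proof.* We show that the sum is at least $m\kappa_q$. The least element of $Q_q$ is $a_0=qF+m-1$. If $p_{ija_0}\ge\kappa_q$, then by (A2) each of the $m$ AoIs $qF,\dots,a_0$ in $U_q$ contributes $\kappa_q$.

Otherwise,
$$\min\{m,n_q\}\kappa_q=v_q\le n_qp_{ija_0}<n_q\kappa_q .$$
Hence $m<n_q$ and $v_q=m\kappa_q$. For each $a\in Q_q$, the AoI $a-m+1$ lies in $U_q$, and by (A2) it contributes at least $p_{ija}$. The sum is therefore at least $\sum_{a\in Q_q}p_{ija}\ge v_q$. ∎

Content $i$ *nominates* each piece of each job independently with probability $\pi_q$. A piece of a short job is *active* in all frames. Piece $q$ of a long job is active in frames $\phi+q$ and $\phi+q+1$, for every frame $\phi$ in which the job is due. Thus piece $q$ is active whenever the job's copy has an AoI in $U_q$.

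A job is a *candidate* in a frame if it has a nominated active piece. If there are at most $N$ candidates, their contents form the list of $i$ for that frame. Otherwise the list is empty.

These lists are $\tau$-stable. If there is no long type, they never change. If there is one, then $M\le F<A+1$, so $\tau=M\le F$, and the lists change only between frames.

In a given frame, the expected number of jobs of one type whose piece $q$ is active is $\eta m\nu_{j\ell}$ for a short type. For a long type it is $\varepsilon P\nu_{j\ell}\cdot2F/P=2\eta m\nu_{j\ell}$. Let $Y$ be the sum of $\kappa_q$ over all nominated active pieces in the frame. Since $m\pi_q\le n_q$ and $m\pi_q\kappa_q=v_q$, (7) gives
$$\mathbb E[\text{number of candidates}]\le2\eta N,\qquad\mathbb EY\le2\eta.\tag{8}$$

### 5.5 Algorithm Summary

**Algorithm 1 (BSA).** The input is a schedule and parameters satisfying (2).

1. Compute $\nu$ and $\theta$ as in Section 5.1.
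2. Sample the jobs and apply the rejection rule of Section 5.2.
3. Pack the jobs into bins and assign download slots as in Section 5.3.
4. For each content, draw the nominations and form the lists of Section 5.4.

Every outcome is feasible and $\tau$-stable, and has a fixed placement. The least common multiple of $F$ and the periods of all types is a period of every outcome.

## 6 Performance Results

We first bound the saving of BSA and then compare it with Theorem 1.

**Theorem 2.** *Assume (A1)–(A3) and (2). If the input schedule has saving $G$ and download cost $C$, the expected net saving of BSA is at least*
$$\varepsilon\left[\Bigl(1-24\varepsilon R-\frac{K}{\delta R}\Bigr)G-kC\right].$$

*Proof.* Put $\gamma=1-24\eta-K/(\delta R)$. A short job has $F/P$ *planned downloads* in every frame, and a long job has one in each frame in which it is due. Each type therefore has $\varepsilon F\nu_{j\ell}$ planned downloads per frame in expectation. A pair $(j,\ell)$ has at most $k$ types, so by (3) the expected download cost per slot is at most $\varepsilon kC$.

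The jobs, marked with their residues and nominations, form a Poisson process $\mathcal P$ on a finite set. Let $\lambda_e$ be the mean number of jobs of marked type $e$. The Mecke formula [15, Theorem 4.1] states that, for nonnegative $\Phi$,
$$\mathbb E\sum_{e\in\mathcal P}\Phi(e,\mathcal P)=\sum_e\lambda_e\,\mathbb E\,\Phi(e,\mathcal P+e).$$
We may thus evaluate a planned download by adding its job to an independent sample.

*Direct hits.* A planned download in frame $\phi$ is executed if its job is not rejected and $\Gamma_\phi\le1$. By Lemma 2, this has probability at least $\gamma$. The copy then earns $d_{ja}$ at every credited AoI $a$, and its other earnings are nonnegative by (A3). Direct hits therefore save at least $\varepsilon\gamma\sum_{j,a}d_{ja}x_{ja}$ per slot in expectation.

*Recommendations.* Fix $i$. Suppose that no job has content $i$, and consider a slot with at most $N$ candidates. For each job $e$ whose copy has an AoI $a\in U_q$ for a nominated piece $q$, put $w_e=\min\{p_{ija},\kappa_q\}$. These jobs have distinct contents, all of which are offered. The acceptance probability is hence at least
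$$1-\prod_e(1-w_e)\ge\sum_ew_e\prod_{e'\ne e}(1-w_{e'})\ge\sum_ew_e\Bigl(1-\sum_{e'\ne e}w_{e'}\Bigr)^+.\tag{9}$$
We credit each term on the right to the corresponding download and piece.

Consider piece $q$ of a job with a planned download in frame $\phi$. The AoIs in $U_q$ fall within frames $\phi+q$ and $\phi+q+1$. The job's own content is not $i$, since $\theta_{iia}=0$. Let $\mathcal E$ be the event that all of the following hold:

1. The job is not rejected, and $\Gamma_\phi\le1$.
2. No other job has content $i$.
3. Each of the two frames has fewer than $N$ other candidates.

By Lemma 2, (6), and (8), these conditions fail with probabilities at most $12\eta+K/(\delta R)$, $4\eta$, and $4\eta$, respectively.

Let $Y'$ be the sum of $Y$ over the two frames, counting only the other jobs. By (8), $\mathbb EY'\le4\eta$. Thus $D=\mathbf 1_{\mathcal E}(1-Y')^+$ satisfies $\mathbb ED\ge\gamma$. Moreover, $D$ is independent of the job's own nominations.

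If the piece is nominated, (9) credits it with at least $D\sum_{a\in U_q}\min\{p_{ija},\kappa_q\}$. By Lemma 3, its expected credit is at least $\gamma v_q$. Summing with (7), requests for $i$ are served by a recommendation with average probability at least $\varepsilon\gamma g_i$.

Adding the two kinds of saving and using (5) gives an expected saving of at least $\varepsilon\gamma G$. Subtracting the download cost proves the theorem. ∎

**Theorem 3.** *Assume (A1)–(A3). Let $M=\min\{\tau,A+1\}$ and, for large $M$, let $\Lambda=\ln M/\ln\ln M$. The following hold uniformly in $N$.*

1. *For fixed $\rho>1$, with constants depending only on $\rho$,*
$$\Pi=\Theta\bigl(M^{1/(\lceil\rho\rceil-1)}\bigr).$$
2. *If $M\to\infty$ and $\rho\to\infty$ with $\rho\le\Lambda$, then $\Pi=M^{(1+o(1))/\rho}$.*
3. *If $M\to\infty$ and $\rho\ge c\Lambda$ for a fixed $c>1$, then*
$$\frac1\Pi=(1+o(1))\Bigl(\frac1\Lambda-\frac1\rho\Bigr).$$

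*The same statements hold if the stable schedule must also have a fixed placement.*

*Proof.* Apply BSA to an optimal schedule with $C\le G/\rho$. Some outcome is at least as good as the expectation, and $\mathrm{OPT}\le G$. Theorem 2 therefore gives
$$\frac{\mathrm{OPT}_\tau}{\mathrm{OPT}}\ge\varepsilon\Bigl(1-\frac k\rho-24\varepsilon R-\frac K{\delta R}\Bigr),\tag{10}$$
and this bound is attained with a fixed placement.

*Parts 1 and 2, upper bounds on $\Pi$.* For an integer $1\le k<\rho$, choose
$$\mu=1-\frac k\rho,\qquad R=\Bigl\lceil\max\Bigl\{M^{1/k},\,k+1,\,\frac{8K}\mu\Bigr\}\Bigr\rceil,\qquad\varepsilon=\frac{\mu}{96R}.$$
Then (2) holds with $\delta\ge1/2$, and each of the last two terms in (10) is at most $\mu/4$. Hence
$$\Pi\le192R/\mu^2.\tag{11}$$
Taking $k=\lceil\rho\rceil-1$ proves the upper bound of Part 1.

For Part 2, take $k=\lfloor\rho(1-1/\ln\rho)\rfloor$. Then $\mu\ge1/\ln\rho$ and $M^{1/k}\ge M^{1/\Lambda}=\ln M$, so $R=\lceil M^{1/k}\rceil$ for large $M$. Thus $\Pi=O(M^{1/k}\ln^2\rho)$. This is $M^{(1+o(1))/\rho}$, because $\ln^2\rho=(\ln M)^{o(1)}$ and $M^{1/\rho}\ge\ln M$.

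*Parts 1 and 2, lower bounds on $\Pi$.* Take $k=\lceil\rho\rceil-1$, $r=1$, and $R=\lfloor M^{1/k}\rfloor$. If $R\ge2$, Theorem 1 applies, and the first term in (1) vanishes because $\rho\le k+1$. Letting $\xi\to0$ gives
$$\Pi\ge\frac{\rho-1}{12\rho}\,\lfloor M^{1/k}\rfloor .$$
For $R=1$ this follows from $\Pi\ge1$. Both lower bounds follow.

*Part 3.* In (10), take
$$R=\Bigl\lceil\frac{\ln M}{(\ln\ln M)^2}\Bigr\rceil,\qquad k=\Bigl\lceil\frac{\ln M}{\ln R}\Bigr\rceil,\qquad\varepsilon=\frac{1-R^{-1/2}}{k+1}.$$
Then $k=(1+o(1))\Lambda$, $\varepsilon R\to0$, and $\delta R=\sqrt R\to\infty$. Since $1-\Lambda/\rho\ge1-1/c>0$, we obtain $1/\Pi\ge(1-o(1))(1/\Lambda-1/\rho)$.

Conversely, use Theorem 1 with $R=2$, $k=\lfloor\log_2M\rfloor$, and $r=\lceil\log_2\ln M\rceil$. Letting $\xi\to0$ gives
$$\frac1\Pi\le\frac{\rho}{\rho-1}\left[\Bigl(\frac r{k+1}-\frac1\rho\Bigr)^++\frac{12}{\ln M}\right].$$
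Here $r/(k+1)=(1+o(1))/\Lambda$ and $1/\ln M=o(1/\Lambda)$. The right-hand side is therefore $(1+o(1))(1/\Lambda-1/\rho)$. ∎

Since $\Pi$ is nonincreasing in $\rho$, Parts 2 and 3 also give $\Pi=(\ln M)^{1+o(1)}$ in the transition range $\Lambda\le\rho\le2\Lambda$.

Finally, we consider fixing the placement while leaving the lists free.

**Corollary 4.** *Under (A1)–(A3), every instance with return at least $\rho>1$ has a schedule with a fixed placement and net saving $\Omega((1-1/\rho)^3)\,\mathrm{OPT}$. The implied constant is absolute.*

*Proof.* Use the parameters leading to (11) with $\tau=1$ and $k=1$. Then $M=1$, $\mu=1-1/\rho$, and $R=O(1/\mu)$. ∎

## 7 Conclusions

We have determined how much can be lost when recommendation lists change more slowly than the cache, under stationary demand and assumptions (A2)–(A3). For a fixed return, the worst-case loss is polynomial in $M$, and its exponent drops each time the return passes an integer. Even with negligible download costs, the backhaul limit leaves a worst-case loss of $(1+o(1))\ln M/\ln\ln M$. By contrast, a fixed placement costs only a constant factor when the return is bounded away from one.

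These are worst-case results, and particular instances may lose much less. The leading constants for fixed $\rho$ and the precise behavior near $\rho=\Lambda$ remain open.

## References

[1] G. Ahani and D. Yuan, "Optimal content caching and recommendation with age of information," arXiv:2111.11608, 2021.

[2] P. Sermpezis, T. Giannakas, T. Spyropoulos, and L. Vigneri, "Soft cache hits: Improving performance through recommendation and delivery of related content," *IEEE J. Sel. Areas Commun.*, vol. 36, 2018.

[3] M. Costantini, T. Spyropoulos, T. Giannakas, and P. Sermpezis, "Approximation guarantees for the joint optimization of caching and recommendation," in *Proc. IEEE ICC*, 2020.

[4] D. Tsigkari and T. Spyropoulos, "An approximation algorithm for joint caching and recommendations in cache networks," arXiv:2006.08421, 2020.

[5] R. D. Yates, P. Ciblat, A. Yener, and M. Wigger, "Age-optimal constrained cache updating," in *Proc. IEEE ISIT*, 2017.

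[6] G. Ahani, D. Yuan, and S. Sun, "Optimal scheduling of age-centric caching: Tractability and computation," arXiv:2005.00445, 2020.

[7] V. Tripathi and E. Modiano, "Optimizing age of information with correlated sources," in *Proc. ACM MobiHoc*, 2022.

[8] M. K. C. Shisher, V. Tripathi, M. Chiang, and C. G. Brinton, "AoI-based scheduling of correlated sources for timely inference," arXiv:2509.01926, 2025.

[9] Y. Fairstein, A. Kulik, J. Naor, and D. Raz, "General knapsack problems in a dynamic setting," in *Proc. APPROX/RANDOM*, 2021.

[10] B. Awerbuch, Y. Bartal, A. Fiat, and A. Rosén, "Competitive non-preemptive call control," in *Proc. ACM-SIAM SODA*, 1994.

[11] N. Bansal, N. Korula, V. Nagarajan, and A. Srinivasan, "Solving packing integer programs via randomized rounding with alterations," *Theory of Computing*, vol. 8, 2012.

[12] R. Holte, A. Mok, L. Rosier, I. Tulchinsky, and D. Varvel, "The pinwheel: A real-time scheduling problem," in *Proc. HICSS*, 1989.

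[13] W. T. Rhee and M. Talagrand, "Optimal bin packing with items of random sizes II," *SIAM J. Comput.*, vol. 18, 1989.

[14] N. Karmarkar and R. M. Karp, "An efficient approximation scheme for the one-dimensional bin-packing problem," in *Proc. IEEE FOCS*, 1982.

[15] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.
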